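# Mixing of Randomized Constant-Speed Thermostatic Loads: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ensemble of thermostatic loads of Métivier, Luchnikov and Chertkov. Temperature moves at constant speed, the natural cycle lasts $\tau$, and a load that has left the comfort zone switches at Poisson rate $r$. We prove their main results without the Fokker–Planck operator and without any property of the Lambert function. Following one load gives its transition density. One contour integral turns this density into the spectral series, valid after an explicit travel time. Elementary inequalities then show that the density at any fixed temperature relaxes fastest at $r\tau\approx1.114$, where oscillations set in. The series for the total consumption has one more term than was reported, which moves the optimum for that quantity to $r\tau\approx1.94$. For a synchronized start and weak disorder in $\tau$, we prove the Gaussian, Lorentzian, Laplace and uniform damping laws. The absolute error vanishes uniformly in time when $r=\infty$, and is bounded in an explicit time window when $r$ is large and finite.

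## I. Introduction

An aggregator can help balance a power grid by sending one command to many air conditioners. The command also synchronizes them, so that their total consumption oscillates after the service has ended [3]. The ensemble can be used again only once it has mixed. Random switching delays shorten this wait [2, 4], and so do differences between the devices.

Métivier, Luchnikov and Chertkov [1] quantified both effects in a solvable model. They construct the eigenfunctions of a two-component Fokker–Planck operator on three intervals, do the same for its adjoint, and expand the solution in the resulting biorthogonal system. Completeness of that system is assumed, and the ordering and monotonicity of the Lambert-W eigenvalues are listed without proof. The general spectral theory of zigzag processes [5] does not supply these steps, since it requires switching rates that grow at infinity.

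We follow a single device instead. The closest precedent is Chertkov and Chernyak [2, Sec. V], who treat a model with linear drift by Laplace-transforming the cycle times. They also found a relaxation rate equal to $r$ in that model. Several other ingredients are known:

- Loads were described as alternating renewal processes in [6]. The renewal process that appears below is the Poisson process with dead time [7], whose Lambert-W modes are given in [8].
- Residue expansions for delay equations are classical [9], as is the parametrization of the roots by their imaginary part [10]. Dominance of the principal Lambert branch is proved in [11].
- Fastest decay at a double root occurs for the pure delay equation [12] and for the telegraph process on a circle [13].
- Damping of aggregate power by a spread of cycling speeds was analyzed in [14].

None of these results is assumed here.

### A. Main results

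Reference [1] has no numbered theorem. We take its main theorem to be its spectral solution together with its two stated messages, and prove them in the following form.

1. **There is an optimal switching rate.** From any starting point, and after an explicit travel time, the density equals the spectral series of [1] (Theorem 1). Its relaxation rate at each fixed temperature increases strictly up to $r_c=C/\tau$, where $C\approx1.114$, and decreases strictly afterwards. The relaxation is oscillatory exactly when $r>r_c$ (Theorem 2 and Corollary 3).

2. **Diversity damps the oscillations.** For a synchronized start, weak disorder, and weak or absent control, the oscillation is multiplied by the Fourier transform of the disorder distribution. Theorem 4 gives error terms and time ranges for this statement.

Two assertions of [1] need correction. First, the series cannot hold at all temperatures at once, because at any fixed time it diverges for large $|x|$. Second, the total consumption contains an additional term proportional to $e^{-rt}$. Consumption still has a unique optimal rate, but that rate is larger than $r_c$.

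Three observations make the proof short. The starting and final positions enter only through a time shift and a weight, which replaces both eigenfunction computations. The characteristic function is trivially bounded below on certain horizontal lines, which replaces a completeness theorem. The modulus of the characteristic equation gives both the ordering of the roots and the direction in which they move.

Section II fixes the model. Section III treats identical devices, Section IV adds disorder, and Section V concludes.

## II. Formulation of the problem

A device has temperature $x$ and state $\sigma=+1$ (on) or $\sigma=-1$ (off), and $\dot x=-\sigma u$ with $u>0$. An on device switches off at rate $r$ while $x<x_\downarrow$. An off device switches on at rate $r$ while $x>x_\uparrow$. There are no other switches. This is the process whose Fokker–Planck equation is Eqs. (4)–(5) of [1].

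Put
$$h=\frac{\tau}{2}=\frac{x_\uparrow-x_\downarrow}{u}>0,\qquad \beta=\frac{r\tau}{4},\qquad D_\pm(\lambda)=r-2\lambda\mp re^{\lambda h}.$$
Let $\beta_c$ solve $\beta_c+\log\beta_c=-1$, and set $C=4\beta_c\approx1.11386$. We use the travel times
$$d(x,+1)=\frac{|x-x_\downarrow|}{u},\qquad d(x,-1)=\frac{|x-x_\uparrow|}{u},\qquad a(x)=\frac{\operatorname{dist}(x,[x_\downarrow,x_\uparrow])}{u}.$$

The equation $D_\pm(\lambda)=0$ says that $w=\beta-\lambda h$ solves $we^w=\pm\beta e^\beta$. The zeros of $D_\pm$ are therefore the eigenvalues $\lambda_{k;\pm}$ of [1].

Write $\mathcal N_\uparrow(t)$ for the probability that the device is on, and $\delta\mathcal N=\mathcal N_\uparrow-\frac12$. The *synchronized start*, called the worst case in [1], is $(x_\downarrow,+1)$.

## III. Solution of the homogeneous model

**Theorem 1.** *Start a device at $(x_0,\sigma_0)$, and put $d_0=d(x_0,\sigma_0)$ and $s=t-d_0-d(x,-\sigma)$. In the region $s>0$, its law at time $t$ has the density*
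$$P_\sigma(x|t)=\frac{e^{-ra(x)}}{2u}\bigl[K_+(s)-\sigma\sigma_0K_-(s)\bigr],\tag{1}$$
$$K_\pm(s)=\sum_{D_\pm(\lambda)=0}\frac{2r\,e^{-\lambda s}}{4+\tau(r-2\lambda)}.\tag{2}$$
*The series converge absolutely, and uniformly for $s\ge s_0>0$. When $r\tau=C$, one zero of $D_-$ is double, and its term is replaced by $-\operatorname{Res}(re^{-\lambda s}/D_-)=(c_0+c_1s)e^{-\lambda s}$ with $c_1\ne0$.*

*Proof.* **Step 1: one trajectory.** Let $E_1,E_2,\dots$ be the successive switching delays, which are independent and exponential with rate $r$. Call the motion between switches $n$ and $n+1$ *leg $n$*. Each overshoot is retraced at the same speed, so leg $n\ge1$ enters the comfort zone at time
$$T_n=d_0+(n-1)h+2(E_1+\dots+E_n).$$
This also holds for a device that starts outside the zone and is moving away: it spends the time $d_0$ on the way back. Let $f_n$ be the density of $T_n-d_0$.

Fix $x$ and $\sigma=(-1)^n\sigma_0$ with $s>0$. Write $a=a(x)$ and $d=d(x,-\sigma)$. Thus $d$ is the travel time between $x$ and the entry point of leg $n$.

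- Suppose $x$ lies after the entry point. The device is at $x$ on leg $n$ at time $t$ exactly when $T_n=t-d$ and $E_{n+1}>a$. By independence, this contributes the density $u^{-1}e^{-ra}f_n(s)$.
- Suppose $x$ lies before the entry point. Then $d=a$, and the conditions are $T_n=t+a$ and $E_n>a$. (For $n=1$ the first condition gives $2E_1=s+2a$, so the overshoot is long enough wherever the device started.) The event $E_n>a$ has probability $e^{-ra}$. Given this event, $T_n-2a$ has the original law of $T_n$, by lack of memory. The contribution is again $u^{-1}e^{-ra}f_n(s)$.

Before the first switch, $t=\sigma_0(x_0-x)/u\le d_0+d(x,-\sigma_0)$, so that part of the motion does not meet the region $s>0$. Summing over $n$ of the required parity gives (1) with
$$K_\pm=\sum_{n\ge1}(\pm1)^{n-1}f_n.$$
These sums are locally finite, and they are continuous and piecewise smooth on $(0,\infty)$. Write $\hat f(\lambda)=\int_0^\infty e^{\lambda s}f(s)\,ds$. For $\operatorname{Re}\lambda<0$, a geometric series gives
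$$\hat K_\pm(\lambda)=\sum_{n\ge1}(\pm e^{\lambda h})^{n-1}\Bigl(\frac r{r-2\lambda}\Bigr)^n=\frac{r}{D_\pm(\lambda)}.\tag{3}$$

**Step 2: one contour.** For $s>0$, Laplace inversion gives
$$K_\pm(s)=\lim_{Y\to\infty}\frac1{2\pi i}\int_{-1-iY}^{-1+iY}\frac{re^{-\lambda s}}{D_\pm(\lambda)}\,d\lambda.$$
Take $Y=N\pi/h$ with $N$ an integer, and close the contour to the right along the rays $\operatorname{Im}\lambda=\pm Y$. On these rays $e^{\lambda h}$ is real, so
$$|D_\pm|\ge|\operatorname{Im}D_\pm|=2Y.$$
The rays therefore contribute $O\bigl(Y^{-1}\int_{-1}^\infty e^{-vs}dv\bigr)\to0$. The far end of the strip contributes nothing, since $|D_\pm|\to\infty$ there. Hence $K_\pm(s)$ is minus the sum of the residues. At a zero, $-D_\pm'=2+h(r-2\lambda)$, which gives (2).

At a zero we also have $|e^{-\lambda s}|=|1-2\lambda/r|^{-s/h}$, so the terms have size $|\lambda|^{-1-s/h}$. By Theorem 2(i)–(ii), proved independently below, $|\lambda_n|>(n-1)\pi/h$ and $\operatorname{Re}\lambda_n>0$. This gives the stated convergence. ∎

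Each term of (1) is a constant times $e^{-\lambda t}$, a function $e^{-ra(x)+\lambda d(x,-\sigma)}$ of the final state, and a function $e^{\lambda d_0}$ of the initial state. For $D_-$ these two functions carry the signs $\sigma$ and $\sigma_0$. They are the eigenfunctions and adjoint eigenfunctions of [1].

Integrating over an initial distribution of bounded support thus gives Eqs. (13) and (21) of [1], as soon as $s>0$ on that support. Some restriction on $s$ is necessary, since the terms of (2) do not tend to zero when $s\le-h$. The zero $\lambda=0$ gives the stationary density
$$P^{\rm st}_\sigma(x)=\frac{re^{-ra(x)}}{u(4+r\tau)}.$$

### A. Features of the spectrum

**Theorem 2.**

1. *(i) For each $n\ge2$, the product $D_+D_-$ has exactly one zero $\lambda_n$ with $(n-1)\pi<-h\operatorname{Im}\lambda_n<n\pi$. It belongs to $D_-$ for odd $n$ and to $D_+$ for even $n$. If $r\tau>C$, the same holds for $n=1$. If $r\tau\le C$, then $D_-$ has instead two real zeros $\lambda_1\le\tilde\lambda_1$, which merge exactly when $r\tau=C$. These zeros, their conjugates and $0$ are all the zeros. Only the merged one is multiple.*
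2. *(ii) We have $0<\operatorname{Re}\lambda_1<\operatorname{Re}\lambda_2<\cdots$, and $\tilde\lambda_1<\operatorname{Re}\lambda_2$ when $r\tau\le C$.*
3. *(iii) The rate $\gamma=\operatorname{Re}\lambda_1$ is continuous. With either of $r,\tau$ fixed, its derivative in the other is positive for $r\tau<C$ and negative for $r\tau>C$.*
4. *(iv) For fixed $\tau$ and $r$ near $r_c=C/\tau$, the two leading zeros are*
$$\lambda_c\Bigl(1\pm\sqrt{\tfrac{2}{1+\beta_c}}\sqrt{1-r/r_c}+O(1-r/r_c)\Bigr),\qquad \lambda_c=\frac{1+\beta_c}{h}.$$
5. *(v) We have $\gamma>r$ for $r\tau\le C$, and $\gamma/r\to1$ as $r\tau\to0$.*

*Proof.* Put $z=\lambda h=p-iq$ and $\rho=\beta e^p$. The equation and its squared modulus read
$$\beta-z=\pm\beta e^z,\qquad \rho^2=(p-\beta)^2+q^2.\tag{4}$$
If $p\le0$ and $z\neq0$, then $|\beta-z|>\beta\ge\rho$. So every nonzero root has $p>0$.

**Real roots.** For the plus sign, monotonicity leaves only $z=0$. For the minus sign, the equation is
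$$\beta=b(z):=\frac{z}{1+e^z}.$$
The derivative $b'$ has the sign of $1-(z-1)e^z$. Hence, on $(0,\infty)$, the function $b$ rises from $0$ to a single maximum at some $z_c$ and then falls to $0$. At the maximum $b(z_c)=e^{-z_c}=z_c-1$, so $b(z_c)=\beta_c$. There are therefore two, one or no positive roots according as $\beta$ is below, at or above $\beta_c$.

Since $b''(z_c)=-\beta_c/z_c$, Taylor's formula gives (iv). For $\beta<\beta_c$, the smaller root has $dz/d\beta>0$, and it tends to $0$ with $\beta$. As $\gamma=z/h=r(1+e^z)/2$, this proves (v) and the first half of (iii).

**Nonreal roots.** Take $q>0$. The imaginary part of the equation is $q=\mp\rho\sin q$. This excludes $q\in\pi\mathbb Z$ and fixes the sign as stated in (i). The equation is then equivalent to
$$\rho=\frac{q}{|\sin q|}>1,\qquad p=\beta+q\cot q.$$
Eliminating $p$ gives
$$\beta+\log\beta=H(q):=\log\frac q{|\sin q|}-q\cot q,\qquad H'(q)=\frac{(1-q\cot q)^2+q^2}{q}>0.$$
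On $((n-1)\pi,n\pi)$, the function $H$ increases to $+\infty$. It starts from $-\infty$ if $n\ge2$ and from $-1$ if $n=1$. This gives the count in (i). A multiple root must satisfy $z=1+\beta$, so it is real, and (i) follows.

The leading frequency $q$ increases with $\beta$. As $\beta\downarrow\beta_c$ we have $q\to0$ and $p\to1+\beta_c=z_c$, so $\gamma$ is continuous.

**Ordering.** By (4),
$$q^2=(\beta e^p-p+\beta)(\beta e^p+p-\beta).$$
Both factors are nonnegative at a root, and both increase strictly with $p$ on the half-line $\beta e^p\ge1$. Among roots with $\rho\ge1$, a larger $|q|$ thus means a larger $p$. These roots include all nonreal ones. They also include the larger real one, for which $\rho=z-\beta\ge z_c-\beta_c=1$. This proves (ii).

**Motion of the nonreal roots.** Differentiating the equation gives
$$\frac{dz}{d\beta}=\frac{z}{\beta(1+\beta-z)},$$
so $dp/d\beta$ has the sign of $(1+\beta)p-|z|^2$. This is negative if $p\ge1+\beta$, because $|z|^2>p^2$. Otherwise $\theta=p/(1+\beta)$ lies in $(0,1)$, and (4) gives
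$$(1+\beta)p-|z|^2=\theta+(1-\theta)\beta^2-\rho^2<0,$$
because $\rho$ exceeds both $1$ and $\beta$. Hence $p$ and $p/\beta$ both have negative derivative. Since $\gamma=p/h=rp/(2\beta)$, this completes (iii). ∎

### B. Long-time behavior and the gap

**Corollary 3.**

*(a) For every start and every fixed $(x,\sigma)$, the difference $P_\sigma(x|t)-P_\sigma^{\rm st}(x)$ decays with exact exponential rate $\gamma$. It oscillates if $r\tau>C$, and it eventually has constant sign if $r\tau\le C$. With either parameter fixed, the decay is fastest exactly at $r\tau=C$.*

*(b) For the synchronized start and $t>0$,*
$$\delta\mathcal N(t)=\sum_{D_-(\lambda)=0}A(\lambda)e^{-\lambda t}-\frac{e^{-rt}}{e^{rh}-1},\qquad A(\lambda)=\frac{2r(r-2\lambda)}{\lambda(r-\lambda)(4+\tau(r-2\lambda))},\tag{5}$$
*with the term of a double zero again read as a residue. The exact decay rate is $\min(r,\gamma)$. For fixed $\tau$, this rate increases strictly up to the unique $r_*>r_c$ at which $\gamma=r$, and decreases strictly afterwards.*

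*Proof.* (a) By absolute convergence and Theorem 2(ii), the terms with $n\ge2$ sum to $O(e^{-t\operatorname{Re}\lambda_2})$. The leading terms have nonzero coefficients. Now apply Theorem 2(i) and (iii).

(b) Switch $n$ occurs at time $T_n-E_n$, so
$$1-\mathcal N_\uparrow(t)=\sum_{n\ge1}(-1)^{n-1}\Pr(T_n-E_n\le t).$$
By (3), the transform of this function is
$$-\frac{r-2\lambda}{\lambda(r-\lambda)}\cdot\frac r{D_-(\lambda)}.$$
The new factor is bounded at infinity, so Step 2 applies unchanged. The poles at $0$, at $r$ and at the zeros of $D_-$ contribute $\frac12$, $e^{-rt}/(e^{rh}-1)$ and $-A(\lambda)e^{-\lambda t}$, respectively. These poles are distinct and their contributions are nonzero. This gives (5) and the rate $\min(r,\gamma)$. The last claim follows from Theorem 2(iii) and (v). ∎

The amplitude $A(\lambda_1)$ is the $e^\varphi$ of [1, Eq. (25)]. The last term of (5) is absent there. It cannot be found by integrating (1) term by term, since modes with $\operatorname{Re}\lambda\ge r$ are not integrable in $x$. Numerically, $r_*\tau\approx1.94$.

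Other initial conditions need no new argument. A general start delays all switches by $d_0$, except possibly the first, which may be undelayed. For $t>d_0$, this multiplies $A(\lambda)$ by $\sigma_0e^{\lambda d_0}$ and changes the coefficient of $e^{-rt}$. In particular, the zeros of $D_+$ never enter $\delta\mathcal N$.

Also, the probability of a fixed bounded set of states differs from its stationary value by $O((1+t)e^{-\gamma(t-d_0)})$, uniformly in the start. This follows from (1) when $t-d_0$ is large, and it is trivial otherwise. The bound can be integrated over any initial distribution for which $e^{\gamma d_0}$ has finite mean.

### C. Sensitivity at weak control

Choose the time unit so that $\tau$ is near $1$, and put $\varepsilon=1/r$. For fixed $n$, consider the equation
$$\lambda\tau/2=-i\pi n+\log(1-2\varepsilon\lambda).$$
By the implicit function theorem, it has a solution analytic in $(\tau,\varepsilon)$ near $(1,0)$. Expanding the logarithm gives
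$$\lambda_n=-\frac{2\pi in}{\tau+4\varepsilon}+\frac{16\pi^2n^2\varepsilon^2}{\tau^3}+O(\varepsilon^3).\tag{6}$$
For small $\varepsilon>0$, the imaginary part identifies this solution as the $\lambda_n$ of Theorem 2. In particular, $\lambda_n\to-2\pi in/\tau$ as $r\to\infty$.

By analyticity, (6) may be differentiated in $\tau$. The amplitude $A(\lambda_1)$ is also analytic near $(1,0)$, and it equals $i/\pi$ at $\varepsilon=0$.

## IV. The model with disorder

Take the typical period $\tau_0$ as the time unit. Let $\tau=1+\Delta Z$, conditioned on $\tau>0$, where $0<\Delta<1$. A bar denotes the average over $\tau$. The four distributions of $Z$ in [1], and their transforms, are:

| Distribution | Density of $Z$ | $M(\zeta)$ | $M(-i\omega)=\mathbb E e^{-i\omega Z}$, $\omega\ge0$ |
|---|---|---|---|
| Gaussian | $e^{-y^2/2}/\sqrt{2\pi}$ | $e^{\zeta^2/2}$ | $e^{-\omega^2/2}$ |
| Lorentzian | $1/(\pi(1+y^2))$ | $e^{-i\zeta}$ | $e^{-\omega}$ |
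| Laplace | $e^{-\lvert y\rvert}/2$ | $1/(1-\zeta^2)$ | $1/(1+\omega^2)$ |
| Uniform | $1/2$ on $[-1,1]$ | $\sinh\zeta/\zeta$ | $\sin\omega/\omega$ |

In this section, $\lambda,\varphi,\lambda',\varphi'$ denote $\lambda_1$, $\log A(\lambda_1)$ and their $\tau$-derivatives at $\tau=1$. We put $\gamma=\operatorname{Re}\lambda$ and $\zeta=\Delta(\varphi'-t\lambda')$.

**Theorem 4.** *Take the synchronized start.*

*(a) Let $r=\infty$. As $\Delta\to0$, uniformly in $t>0$,*
$$\overline{\delta\mathcal N}(t)=-\frac2\pi\sum_{n\ \rm odd}\frac{\sin2\pi nt}{n}\,M(-2\pi in\Delta t)+o(1).\tag{7}$$
*For fixed $\Delta$ and $t\to\infty$, the Gaussian average decays faster than every power. The envelope has exact order $t^{-2}$ in the Laplace case and $t^{-1}$ in the uniform case. The Lorentzian exponential eventually gives way to a tail of order $t^{-1}$.*

*(b) There is an absolute constant $c>0$ such that, if $0<\varepsilon\le c$, $1\le\gamma t\le c/\Delta$ and $t\le\Delta^{-2}$, then*
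$$\overline{\delta\mathcal N}(t)=2\operatorname{Re}\bigl[e^{\varphi-\lambda t}M(\zeta)\bigr]+O\bigl(e^{-\gamma t}(\Delta^2t+e^{-7\gamma t})\bigr).\tag{8}$$
*In the Lorentzian case there is an additional error $O(\Delta)$. The implied constants are absolute.*

Since $\zeta\to-2\pi i\Delta t$ as $\varepsilon\to0$, the factors $M(\zeta)$ and their limits are Eqs. (33)–(40) of [1]. The two errors in (8) are small compared with $e^{-\gamma t}$ under the conditions given there, namely $t\ll\Delta^{-2}$ and the gap condition $\gamma t\gg1$. The bound $\gamma t\le c/\Delta$ is an added hypothesis. It excludes only times at which $e^{-\gamma t}<e^{-c/\Delta}$, and without a bound of this kind the linearized average in [1, Eq. (32)] diverges in the Laplace case.

*Proof of (a).* Here $\delta\mathcal N=S(t/\tau)$, where
$$S(\theta)=-\tfrac12\operatorname{sgn}\sin2\pi\theta=-\frac2\pi\sum_{n\ \rm odd}\frac{\sin2\pi n\theta}{n}.$$
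We have $t/\tau=t-\Delta tZ'$ with $Z'=Z/(1+\Delta Z)$. As $\Delta\to0$, the density of $Z'$ converges almost everywhere to that of $Z$. Almost everywhere convergence of probability densities implies convergence in $L^1$ (Scheffé's lemma). Replacing $Z'$ by $Z$ therefore costs $o(1)$, uniformly in $t$. The same is true for any other bounded observable of the state. The partial sums of $S$ are uniformly bounded and $Z$ is symmetric, so averaging term by term gives (7).

For the tails, write $\overline{\delta\mathcal N}=\int S(t\nu)G(\nu)\,d\nu$, where $G$ is the density of $1/\tau$, extended by zero to $\nu<0$. In all four cases $G$ is piecewise smooth with integrable derivatives. Let $S_k$ be the $k$-th periodic primitive of $S$ with mean zero. If $G^{(k-1)}$ is the first derivative that has jumps, of sizes $J_j$ at points $\nu_j$, then integration by parts gives
$$\overline{\delta\mathcal N}=(-t)^{-k}\sum_jJ_jS_k(t\nu_j)+O(t^{-k-1}).$$

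- In the Gaussian case no derivative jumps, so the integration by parts can be repeated indefinitely.
- In the Laplace case $k=2$, with one jump at $\nu=1$.
- In the uniform case $k=1$, with two jumps of unequal magnitude.
- In the Lorentzian case $k=1$, with one jump at $\nu=0$, where $S_1(0)=\frac18$.

In the last three cases the sum over $j$ does not tend to zero, so the stated orders are exact. ∎

*Proof of (b).* Fix a small $\eta>0$ and then a sufficiently small $c\le\eta/4$. By (6), $\gamma\asymp\varepsilon^2$, and in particular $t\ge1$. On the real window $|\tau-1|\le\eta$, (6) also gives
$$\partial_\tau\operatorname{Re}\lambda_1=O(\gamma),\qquad\operatorname{Re}\lambda_3\ge8\gamma.$$
On the complex disc $|\tau-1|\le\eta$, it gives $\operatorname{Im}\partial_\tau\lambda_1>0$.

**Higher modes.** On the window we have $\beta\ge2$. In the notation of (4),
$$A=\frac1z\cdot\frac{2\beta}{2\beta-z}\cdot\frac{\beta-z}{1+\beta-z}.$$
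This is bounded for $n\ge3$, because $|z|>2\pi$, $|\beta-z|=\rho\ge2$ and $|2\beta-z|\ge\beta$. (If the last inequality failed, we would have both $p>\beta$ and $e^p<2$.)

Next, (4) gives $q^2\le2\beta^2(e^{2p}-1)$. Since $\beta^2\gamma\asymp1$, Bernoulli's inequality yields
$$e^{\operatorname{Re}\lambda_n/\gamma}=(e^{2p})^{1/(\gamma\tau)}\ge\frac{q^2}{2\beta^2\gamma\tau}\gtrsim n^2.$$
For $\gamma t\ge1$ and $n\ge3$, it follows that $|e^{-\lambda_nt}|=O(n^{-2}e^{-8\gamma t})$. As $r\ge8\gamma$, formula (5) becomes
$$\delta\mathcal N=2\operatorname{Re}F(\tau)+O(e^{-8\gamma t}),\qquad F(\tau)=A(\lambda_1)e^{-\lambda_1t}.$$
On the disc, Taylor's formula gives
$$F(1+\Delta Z)=e^{\varphi-\lambda t}\exp\bigl(Z\zeta+O(\Delta^2t|Z|^2)\bigr).\tag{9}$$

**Gaussian, Laplace and uniform cases.** The real part of $Z\zeta$ is $O(\Delta\gamma t|Z|)$. On the window, so is the real part of $\log(F(\tau)/F(1))$. Both are thus at most $|Z|/2$. By (9),
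$$F(\tau)/F(1)-e^{Z\zeta}=O(\Delta^2tZ^2e^{|Z|/2}).$$
These three densities are $O(e^{-|y|})$, so the mean of this error is $O(\Delta^2t)$. Moreover $\mathbb Ee^{Z\zeta}=M(\zeta)$. Since $|\delta\mathcal N|\le\frac12$, the exterior of the window and the conditioning on $\tau>0$ together contribute $O(e^{-\eta/(2\Delta)})=O(\Delta^2e^{-\gamma t})$. This proves (8).

**Lorentzian case.** The exterior of the window and the conditioning contribute $O(\Delta)$. Because $\operatorname{Im}\partial_\tau\lambda_1>0$, the real part of $\lambda_1$ increases as $\tau$ moves down from the real axis. Hence $F=O(1)$ on the lower half-disc.

Deform the window to the lower semicircle, on which the Lorentzian density of $\tau$ is $O(\Delta)$. The pole at $1-i\Delta$ contributes $F(1-i\Delta)$. Now apply (9) with $Z=-i$, using $\Delta^2t\le1$ and $|e^{-i\zeta}|\le e^{\Delta|\varphi'|}$. This gives (8) with the additional error $O(\Delta)$. ∎

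## V. Conclusions and path forward

The homogeneous theory of [1] follows from one fact: successive entries into the comfort zone are separated by $\tau/2$ plus twice an exponential delay. A geometric series and one contour give the spectral expansion, and Eq. (4) locates the optimal rate. The same computation shows that the density at a fixed temperature relaxes fastest at $r_c$, while the total consumption relaxes fastest at the larger rate $r_*$.

Two extensions are not treated here.

- **Asymmetric devices.** With unequal heating and cooling speeds, each excursion is still a multiple of an exponential delay, but the roots need a new analysis.
- **Earlier times with disorder.** For finite $r$ and $\gamma t<1$, several modes matter at once. A single estimate joining (7) and (8) would describe this crossover.
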